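# Sufficient Scattering Without Local Dominance: How Many Spare Frames Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Ma, Huang and Sidiropoulos showed that volume minimization (VolMin) identifies a mixture of $K$ quasi-stationary sources from exact local covariances, provided that a rank condition holds and the source powers are *sufficiently scattered*. Unlike local dominance, scattering does not require any source to be alone in a frame. This paper determines what that relaxation costs in frames. Suppose that no source ever carries more than a fraction $\beta$ of a frame's power, where $7000/K\le\beta<1$. We prove that the least number $M$ of frames in a sufficiently scattered power pattern satisfies

$$M-K=\Theta\left(\frac1\beta+\frac{\log K}{\log\frac{\log K}{1-\beta}}\right).$$

With only $K+o(\log K/\log\log K)$ frames, scattering forces almost every source to be almost locally dominant. We also show that the dependence on $K$ comes from the scattering condition and not from VolMin. For every fixed $\beta$ and all large $K$, we construct patterns with $K+O(\beta^{-2})$ frames on which noiseless VolMin identifies the mixture exactly.

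**Index Terms:** Blind source separation, local dominance, sufficient scattering, volume minimization, identifiability, finite geometry.

## I. INTRODUCTION

In the covariance-domain framework of Fu *et al.* [1], each time frame supplies one point of a simplex whose $K$ vertices encode the mixing system. Under *local dominance*, every source is alone in some frame, and $K$ frames display all the vertices. Theorem 1 of [1] replaces this assumption by a weaker one, labeled (A4) there and now called the *sufficiently scattered* condition. The stated motivation is that many sources or a short recording make locally dominant frames scarce.

This raises a quantitative question. At least $K$ frames are needed to span the simplex, so call the number $r=M-K$ the number of *spare frames*. How many spare frames does (A4) need before local dominance can really be given up?

The scattering condition originates in the work of Huang *et al.* [2] on non-negative matrix factorization. Lin *et al.* [3] independently proved a closely related guarantee for VolMin, and Barbarino *et al.* [4] established robustness to noise under a quantitative version. The strongest earlier result we know of on our question is a count of zeros: every source must be silent in at least $K-1$ frames [2], [5, Ch. 4]. If all power shares are at most $\beta$, this count requires about $1/\beta$ spare frames, however large $K$ is. Experiments with random sparse matrices suggest that having enough zeros is often close to sufficient [2], [6].

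**Contributions:** We first prove an obstruction that the count of zeros misses. Under (A4), a pattern with $r$ spare frames and with shares bounded away from one can have only $r^{O(r)}$ sources. We then give matching constructions, which determine the number of spare frames up to absolute constants for $7000/K\le\beta<1$. Finally, we show that VolMin itself can succeed with a number of spare frames that depends only on $\beta$. Measured in spare frames, the guarantee of [1] can therefore be improved by an unbounded factor.

All results concern exact local covariances and the most favorable power pattern. The lower bounds thus apply to every pattern, while the upper bounds are existence results. The constants are large, and we have not optimized them.

Several ingredients have precedents. The geometry of a single affine plane that we use appears in the study of mutually unbiased bases by Bengtsson and Ericsson [7]. Our use of codes follows group testing [8], and our use of strict convexity follows Behrend [9]. Block designs were used for extremal determinants by Ryser [10]; see [11] for sparse matrices. Bounding a determinant through two spectral moments is a standard device in optimal design [12].

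## II. SIGNAL MODEL AND CONVEX GEOMETRY PRELIMINARIES

### A. Signal Model

Let $A$ be a mixing matrix with $K\ge3$ columns of unit norm. As shown in [1], the vectorized and trace-normalized covariance of frame $m$ equals $Hd_m$. Here $H=A^*\odot A$, and $d_m$ lists the shares of the frame's power carried by the sources. We assume $\operatorname{rank}(H)=K$ throughout.

The *power matrix* $D=[d_1,\dots,d_M]=[d_{km}]$ is non-negative and its columns sum to one. Its *dominance level* is $\beta(D)=\max_{k,m}d_{km}$. The VolMin criterion is

$$\min_{B,\Theta}\ \det(B^HB)\quad\text{s.t.}\quad HD=B\Theta,\quad \Theta\ge0,\quad \mathbf 1^T\Theta=\mathbf 1^T. \tag{1}$$

By [1, Theorem 1], its solutions equal $(H,D)$ up to a permutation under the following assumption, whose label we keep.

(A4) The power matrix satisfies

(i) $\mathcal C\subseteq\operatorname{cone}(D)$, where $\mathcal C=\{x:\mathbf 1^Tx\ge\sqrt{K-1}\,\|x\|\}$;

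(ii) the only orthogonal matrices $Q$ with $\operatorname{cone}(D)\subseteq\operatorname{cone}(Q)$ are permutation matrices.

The norm $\|\cdot\|$ is Euclidean, $e_k$ is a coordinate vector, and $x(S)$ is the sum of the entries of $x$ over a set $S$. Scaling columns does not change a cone, so we describe frames by unnormalized weights when constructing them.

### B. The Dual Form

Let $\mathcal K=\{y:D^Ty\ge0\}$. The dual cone of $\mathcal C$ is $\{y:\|y\|\le\mathbf 1^Ty\}$ [1, Appendix B]. Hence (A4)(i) is equivalent to

$$\|y\|\le\mathbf 1^Ty\quad\text{for all }y\in\mathcal K. \tag{2}$$

**Definition 1** A *contact vector* is a $y\in\mathcal K$ with $\|y\|=\mathbf 1^Ty=1$. We call $D$ *strictly scattered* if (2) holds and $e_1,\dots,e_K$ are the only contact vectors.

Strict scattering is the variant used in [4], [5]. The next lemma collects known facts.

**Lemma 1** *Under* (2), *$D$ has rank $K$, and each row has at most $M-K+1$ non-zero entries. If $Q$ is orthogonal and $\operatorname{cone}(D)\subseteq\operatorname{cone}(Q)$, then all columns of $Q$ are contact vectors. In particular, strict scattering implies* (A4).

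*Proof:* By (2), $\mathcal K$ contains no line, so the rank is $K$. If $e_k=y+y'$ with $y,y'\in\mathcal K$, then $1\le\|y\|+\|y'\|\le1$, so both terms are multiples of $e_k$. Thus $e_k$ spans an extreme ray, and at least $K-1$ entries of $D^Te_k$ vanish. Finally, the inclusion of cones means $Q^TD\ge0$. The columns $y_i$ of $Q$ then satisfy $\mathbf 1^Ty_i\ge1$, while $\sum_i(\mathbf 1^Ty_i)^2=K$. ∎

**Lemma 2** *Block-diagonal sums preserve both* (A4) *and strict scattering. Deleting rows preserves strict scattering.*

*Proof:* For a block-diagonal sum, $\|(y',y'')\|\le\|y'\|+\|y''\|\le\mathbf 1^Ty'+\mathbf 1^Ty''$, and equality forces one part to vanish. An orthonormal basis of contact vectors therefore splits into such bases for the two summands. Deleting row $k$ restricts $\mathcal K$ to $y_k=0$. ∎

**Lemma 3** *A cube of side $a$ in $\mathbb R^n$ contains at least $(a^2n/(2\pi eR^2))^{n/2}$ points at pairwise distances at least $R$.*

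*Proof:* The balls of radius $R$ around a maximal such set cover the cube. Each has volume at most $(2\pi eR^2/n)^{n/2}$. ∎

## III. FEW SPARE FRAMES FORCE NEAR DOMINANCE

When $M=K$, Lemma 1 shows that (A4) is the same as local dominance. Our first result shows that this equivalence fades slowly as frames are added.

**Theorem 1** *Suppose that $D$ satisfies* (A4)(i), *and let $t=M-K+1$. For every $\delta\in(0,1)$, all but at most*

$$2\delta K+(2t/\delta)^{11t}$$

*of the sources have a frame in which their share exceeds $1-\delta$.*

The proof is given in Appendix A. If $M-K=o(\log K/\log\log K)$, we may take $\delta=1/\log K$. Then all but $o(K)$ sources carry a share $1-o(1)$ in some frame.

The idea is as follows. The linear dependencies among the frames form a space of dimension $M-K$, and they assign to each frame a point in a space of that dimension (its Gale vector). If there are many frames, two of them receive nearly the same point, and one can be exchanged for the other in the dual cone. We show that (2) allows this exchange only if the two frames overlap the other frames in nearly the same way. Sparsity then forces these overlaps to be tiny, which is possible only when most frames are nearly pure.

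## IV. SCATTERING WITH FEW SPARE FRAMES

### A. The Optimal Order

Let $r^\star(K,\beta)$ be the least value of $M-K$ over power matrices that satisfy (A4) and $\beta(D)\le\beta$.

**Theorem 2** *There are absolute constants $c,C>0$ such that, whenever $7000/K\le\beta<1$,*

$$cF\le r^\star(K,\beta)\le CF,\qquad F=\frac1\beta+\frac{\log K}{\log\frac{\log K}{1-\beta}}.$$

*If also $\beta\ge(\log K)^{-1/3}$, the same bounds hold with strict scattering in place of* (A4).

The proof is given in Appendix E. The range of $\beta$ is best possible up to the constant. Indeed, if $\beta(D)\le2/K$, then $Q=(2/K)\mathbf 1\mathbf 1^T-I$ violates (A4)(ii).

For fixed $\beta$, the answer is $\Theta(\log K/\log\log K)$. Forbidding shares above $99\%$ thus costs the same order of spare frames as forbidding shares above $\log\log K/\log K$.

### B. Constructions

Each construction starts with one *local frame* per source. It then adds a few *shared frames*, whose weights distinguish the local groups from one another. The first construction treats $\beta$ close to one.

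**Proposition 1** *Let $0<\delta\le10^{-7}$, let $h$ be a positive integer, and let $30\le K\le\delta^{-h/4}$. There is a strictly scattered $D$ with $\beta(D)=1/(1+\delta)$ and $3(h+1)$ spare frames.*

The second treats small $\beta$.

**Proposition 2** *Let $s\ge2$ and $3456s\le K\le2^{24s}$. There is a strictly scattered $D$ with $\beta(D)\le1/s$ and $O(s)$ spare frames.*

For fixed $\beta$, Proposition 2 gives only $O(\log K)$. To go further, consider the affine plane of order $q$, with points as sources and lines as frames. Two points determine one line, so every vector $x$ on the plane satisfies

$$\sum_\ell x(\ell)^2=q\|x\|^2+(\mathbf 1^Tx)^2. \tag{3}$$

In each of the $q+1$ directions, the line sums add up to $\mathbf 1^Tx$. If they are non-negative, the left side is at most $(q+1)(\mathbf 1^Tx)^2$, which gives (2). One plane therefore meets (A4)(i) with $q$ spare frames. The third construction makes $q^{\Omega(q)}$ planes share $O(q)$ spare frames.

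**Proposition 3** *Let $q\ge50$ be prime, and let $h,J$ be positive integers with*

$$2q\le J\le\left(\frac{q+1}{14000}\right)^{h(q+1)/2}.$$

*For $K=J(q^2+q+1)$, there is a $D$ satisfying* (A4) *with $\beta(D)\le1/q$ and at most $(h+5)(q+1)$ spare frames. With $q^2$ further frames, it can be made strictly scattered under the same bound on $\beta(D)$.*

The propositions are proved in Appendices B–D.

## V. VOLUME MINIMIZATION BEYOND SUFFICIENT SCATTERING

The lower bound of Theorem 2 applies to (A4). It does not extend to VolMin.

**Theorem 3** *Let $q\ge5$ be a prime power and $v=q^2+q+1$. For every $K\ge v^2$, there is a power matrix $D$ of rank $K$, with $\beta(D)\le1/q$ and at most $3v$ spare frames, that has the following property. For every $H$ of rank $K$, the optimal solutions of* (1) *are exactly $B=H\Pi$, $\Theta=\Pi^TD$, where $\Pi$ is a permutation matrix.*

The proof is given in Appendix F. Thus $O(\beta^{-2})$ spare frames suffice for all large $K$. By Theorem 1, for fixed $q$ and large $K$ these matrices violate (A4)(i), even after any $o(\log K/\log\log K)$ further frames are appended.

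The proof in [1] bounds each dual vector separately and applies Hadamard's inequality. In our examples, some dual vectors are too long for that argument. We instead bound the determinant of all $K$ vectors jointly, using the overlaps that non-negativity forces among their line sums.

## VI. CONCLUSION

We determined, up to absolute constants, how many spare frames sufficient scattering needs at each dominance level $7000/K\le\beta<1$. At a fixed level, the number is of order $\log K/\log\log K$, whereas noiseless VolMin can succeed with a bounded number. We have not determined the leading constant in Theorem 2, or whether $O(1/\beta)$ spare frames suffice for VolMin for all large $K$.

## APPENDIX A
### PROOF OF THEOREM 1

Put $L=t/\delta$ and $\varepsilon=(\delta/L)^4/10$. Call a frame *small* if it has at most $L$ active sources. By Lemma 1, $D$ has at most $Kt$ non-zero entries, so at most $\delta K$ frames are not small.

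*Step 1:* We represent frames by points of a normed space. Since $\mathbf 1$ is interior to $\operatorname{cone}(D)$, there is a strictly positive $w$ with $Dw=\mathbf 1$. Let $G:\mathbb R^M\to\mathbb R^{t-1}$ be a linear surjection whose kernel is the range of $D^T$. Define

$$p(\xi)=\min\{w^Tc:\ c\ge0,\ Gc=\xi\}.$$

The feasible set is non-empty because $\mathbf 1=D^T\mathbf 1\in\ker G$. The function $p$ is sublinear and vanishes only at zero. Hence $\max\{p(\xi),p(-\xi),|a|\}$ is a norm on the pairs $(\xi,a)\in\mathbb R^t$. Assign to frame $m$ the point $\pi_m=(Ge_m,w_m)$.

A small frame has an entry $d_{km}\ge1/L$. Since $Dw=\mathbf 1$, we get $p(Ge_m)\le w_m\le L$. The non-negative vector $D^Te_k/d_{km}-e_m$ shows that $p(-Ge_m)\le L$. So $\pi_m$ has norm at most $L$.

*Step 2:* Let $m\ne m'$ be frames whose points are within distance $\varepsilon$, ordered so that $a=\|d_m\|\ge\|d_{m'}\|$. We claim that

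$$d_m^Td_j\le3\sqrt\varepsilon\quad\text{whenever }j\ne m\text{ and }d_{m'}^Td_j=0. \tag{4}$$

By the definition of the norm, there are $c,c'\ge0$ with $w^Tc,\,w^Tc'\le\varepsilon$, and vectors $z,z'$, such that

$$D^Tz=e_{m'}-e_m+c,\qquad D^Tz'=e_m-e_{m'}+c'.$$

Multiplying by $w^T$ gives $\mathbf 1^Tz\le2\varepsilon$ and $\mathbf 1^T(z+z')\le2\varepsilon$. Also $z+z'\in\mathcal K$, so (2) gives $c_m\le d_m^T(z+z')\le2\varepsilon$.

For every $k$, the vector $e_k+d_{km}z$ lies in $\mathcal K$. By (2), its norm is at most $1+2\varepsilon d_{km}$. Squaring gives

$$2d_{km}z_k+d_{km}^2\|z\|^2\le5\varepsilon d_{km}.$$

Summing over $k$ and using $d_m^Tz\ge-1$, we obtain $a^2\|z\|^2\le2+5\varepsilon$.

Let $f=d_{m'}-d_m$. Non-negativity gives $\|f\|^2\le2a^2$, and we have $f^Tz\ge2-2\varepsilon$. Therefore

$$\|az-f/a\|^2\le(2+5\varepsilon)-2(2-2\varepsilon)+2=9\varepsilon.$$

For $j$ as in (4), we have $d_j^Tz\ge0$, so $d_j^T(az-f/a)\ge d_j^Td_m/a$. Since $a\le1$ and $\|d_j\|\le1$, the claim follows.

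*Step 3:* In each small frame, mark a largest entry. If that entry is at most $1-\delta$, also mark the next largest. Every marked entry is at least $\delta/L$. Call a source *contested* if it has at least two marks, and let $S$ be the number of contested sources.

For each contested source $k$, choose two frames $m(k),j(k)$ in which it is marked. Let $N(k)$ be the union of their supports. If $N(k')$ meets $N(k)$, then $k'$ belongs to a small frame that meets $N(k)$. There are at most $2L\cdot t\cdot L$ such $k'$. Greedy selection thus gives at least $S/(2tL^2)$ contested sources with pairwise disjoint sets $N(k)$.

The points $\pi_{m(k)}$ of the selected sources are pairwise more than $\varepsilon$ apart. Otherwise (4), applied to the frame of larger norm in a close pair, would give

$$(\delta/L)^2\le d_{m(k)}^Td_{j(k)}\le3\sqrt\varepsilon,$$

contrary to the choice of $\varepsilon$. By comparing volumes, a ball of radius $L$ holds at most $(1+2L/\varepsilon)^t$ such points. Hence

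$$2tS\le4t^2L^2(1+2L/\varepsilon)^t\le\frac{4t^4}{\delta^2}\left(\frac{21t^5}{\delta^9}\right)^t\le(2t/\delta)^{11t}.$$

*Step 4:* Let $n_1$ and $n_2$ count the frames with one and two marks. Each source has at most $t$ marks, so

$$n_1+n_2\ge(1-\delta)K,\qquad n_1+2n_2\le K+tS.$$

Thus $n_1\ge K-2\delta K-tS$. At most $tS$ of these $n_1$ marks belong to contested sources, and the rest belong to distinct sources. Each marks a share greater than $1-\delta$. This leaves at most $2\delta K+2tS$ exceptional sources. ∎

## APPENDIX B
### PROOF OF PROPOSITION 1

Index the sources cyclically, and take the local frames $e_k+\delta e_{k+1}$. Color the sources with three colors so that neighbors differ and each color occurs at least eight times.

By Lemma 3 and $(256\pi e\delta)^{-h/2}\ge\delta^{-h/4}$, there are labels $g_k\in[1/4,1/2]^h$ with pairwise squared distances at least $8\delta h$. For each color, add $h+1$ frames supported on that color. Their weights at source $k$ are the $h$ coordinates of $g_k$ and the number $1-\|g_k\|^2/h$. These weights lie in $[1/4,1]$, so the shares in these frames are at most $1/2$.

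Let $0\ne y\in\mathcal K$. Since $y_k\ge-\delta y_{k+1}$, the largest entry $p=y_{i+1}$ is positive. Let $R$ be the sum of the other positive entries, and let $N$ be the total magnitude of the negative entries. Then $N\le\delta(p+R)$.

On the color class of $i$, which excludes $i+1$, consider

$$f(k)=1-\|g_k\|^2/h+2g_i^Tg_k/h=f(i)-\|g_k-g_i\|^2/h.$$

This is a non-negative combination of shared frames. Since $f(i)\le2$, we have $f(k)\le(1-4\delta)f(i)$ for $k\ne i$. Hence $-y_i\le(1-4\delta)R$. The other negative entries have total magnitude at most $\delta R$, so $N\le(1-3\delta)R$. In particular, $\mathbf 1^Ty=p+R-N>0$.

From $\|y\|^2\le p^2+R\min(p,R)+N^2$, we obtain

$$(\mathbf 1^Ty)^2-\|y\|^2\ge2p(R-N)-2RN+R\big(R-\min(p,R)\big).$$

If $0<R\le p$, the right side is at least $6\delta pR-4\delta pR>0$. If $R>p$, it equals $(p+R)(R-2N)>0$. If $R=0$, then $y=pe_{i+1}$. ∎

## APPENDIX C
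### PROOF OF PROPOSITION 2

*Step 1:* Take a projective space over $\mathbb F_5$ with $v\in[24s,144s]$ points. This is possible because consecutive sizes have ratio at most six. The space has $v$ hyperplanes, each with $k$ points. Every point lies in $k$ hyperplanes and every pair of points in $\lambda$, where $v=5k+1$ and $k=5\lambda+1$. Summing over hyperplanes $S$ gives

$$\sum_Sx(S)=k\,\mathbf 1^Tx,\qquad \sum_Sx(S)^2=(k-\lambda)\|x\|^2+\lambda(\mathbf 1^Tx)^2. \tag{5}$$

Take $J=\lceil K/v\rceil$ copies of the space, called blocks, so that $24\le J\le2^v$. The sources are their points, and the local frames are their hyperplanes.

Give block $b$ a word $(c_S(b))_S$ over an alphabet of size $\Lambda=2^{24}$, so that any two words agree in at most $k/2$ positions. Greedy selection supplies $2^v$ words, because $k/2\ge v/12$ and so each word excludes at most $2^v\Lambda^{11v/12}$ words.

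For every hyperplane $S$ and every symbol $c$ used at $S$, add the indicator of the points outside $S$ in all blocks with $c_S(b)=c$. Also fix a hyperplane $S_0$. For every point $p$, add two frames whose weights in every block are $\mathbf 1_{S_0}+e_p$ and $\mathbf 1_{S_0^c}+e_p$, respectively. There are at most $(\Lambda+2)v$ shared frames.

*Step 2:* Let $0\ne y=(y_b)\in\mathcal K$. Put $u_b(S)=y_b(S)\ge0$ and $\mu_b=\mathbf 1^Ty_b$. By (5), $\mu_b\ge0$, and $\mu_b=0$ implies $y_b=0$. Normalize so that $\sum_b\mu_b=1$, and put $\chi=\sum_{b<b'}\mu_b\mu_{b'}$.

Let $\mu_{S,c}$ be the sum of $\mu_b$ over the blocks with $c_S(b)=c$. The shared frames say that the sum of $u_b(S)$ over these blocks is at most $\mu_{S,c}$. Hence $U_S=\sum_bu_b(S)\le1$, and

$$u_b(S)\le\max_c\mu_{S,c}\le\frac12\Big(1+\sum_c\mu_{S,c}^2\Big)=1-\sum_{b'<b'':\,c_S(b')\ne c_S(b'')}\mu_{b'}\mu_{b''}.$$

We have $\sum_SU_S=k$, so the positions where two given words differ carry total $U$-weight at least $k/2$. Multiplying the last display by $u_b(S)$ and summing gives $\sum_{b,S}u_b(S)^2\le k-k\chi/2$. By (5),

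$$(k-\lambda)\|y\|^2\le k-\lambda-(k/2-2\lambda)\chi.$$

Since $k>4\lambda$, this proves (2).

A contact vector has $\chi=0$, so it lies in one block. Its hyperplane sums lie in $[0,1]$, and both their sum and their sum of squares equal $k$. They are therefore all $0$ or $1$. So the vector sums to zero on $S_0$ or on $S_0^c$. The last $2v$ frames force it to be non-negative, and hence a coordinate vector.

*Step 3:* Delete $Jv-K<v$ sources, at most $\lceil v/24\rceil\le k/2$ from each block. Lemma 2 preserves strict scattering. Every frame keeps total weight at least $k/2$ and has entries at most two. Thus $\beta(D)\le4/k\le1/s$, and there are at most $(\Lambda+3)v$ spare frames. ∎

## APPENDIX D
### PROOF OF PROPOSITION 3

Put $\tau=q+1$, $\rho=1/8$ and $\sigma=\rho q$. The lines of $\mathbb F_q^2$ are $\ell_{\theta,c}=\{(i,j):j+\theta i=c\}$ for directions $\theta\in\mathbb F_q$, and $\ell_{\infty,c}=\{(i,j):i=c\}$.

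*Step 1:* We describe the frames. Each of $J$ blocks has $q^2$ *point sources* and $\tau$ *direction sources*. For each line, it has a local frame with weight $1$ on the points of the line and weight $\rho$ on its direction. One more local frame is the indicator of all points of the block. Each block thus has as many local frames as sources.

By Lemma 3, we can give the blocks labels $g_b\in[0,1]^{h\tau}$ with pairwise squared distances at least $800h$. Split each label into parts $g_b^\theta\in[0,1]^h$, one per direction. Add three kinds of shared frames.

- *Label frames.* Take a direction $\theta$ and one of the $h+2$ functions $f(g)=1$, $f(g)=1-g_j$ for $1\le j\le h$, or $f(g)=\|g\|^2/h$. In block $b$, put weight $(1-f(g_b^\theta))/(2\tau)$ on every direction source, and additional weight $f(g_b^\theta)$ on direction $\theta$.
- *Group frames.* For $c\in\mathbb F_q$, group $c$ consists of $\ell_{\infty,c}$ and the lines $\ell_{\theta,c+\theta^2}$, $\theta\in\mathbb F_q$. The groups partition the lines, and each has one line per direction. A point $p$ lies on $n_c(p)\le3$ lines of group $c$, since a quadratic has at most two roots. Put weight $3-n_c(p)$ on point $p$ in every block.
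- *Carry frames.* Write $[\cdot]$ for the residue in $\{0,\dots,q-1\}$. For $\theta=0,\dots,q-2$, let $S_\theta=\{(i,j):[j+\theta i]+[i]\ge q\}$. Add the indicator of $S_\theta$ and that of its complement in the plane, each repeated over all blocks.

There are at most $(h+5)\tau$ shared frames, and their shares are at most $2/J\le1/q$. The shares in the local frames are also at most $1/q$.

*Step 2:* Let $0\ne y\in\mathcal K$, with point coordinates $x=(x_b(p))$ and direction coordinates $z=(z_b(\theta))$. The local frames give

$$u_b(\ell)=x_b(\ell)+\rho z_b(\theta)\ge0\quad(\ell\text{ of direction }\theta),\qquad \mu_b=\mathbf 1^Tx_b\ge0.$$

Define the non-negative quantities

$$a_b(\theta)=\sum_cu_b(\ell_{\theta,c})=\mu_b+\sigma z_b(\theta),\qquad \bar a_b=\frac1\tau\sum_\theta a_b(\theta),\qquad \nu_b=\frac{\mu_b+\bar a_b}2.$$

Let $\mu,\bar a,\nu$ be the sums of $\mu_b,\bar a_b,\nu_b$ over $b$. Put

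$$Z_\theta=\sum_bz_b(\theta),\qquad Z=\sum_\theta Z_\theta,\qquad \psi=\sum_{b\ne b'}\mu_b\bar a_{b'}.$$

The number $\psi$ measures how far $y$ is split among blocks. The label frames with $f=1$ give $Z_\theta\ge0$. We have $\mathbf 1^Ty=\mu+Z$, $\bar a\ge\mu$ and $\nu-\mu=\sigma Z/(2\tau)$. Also $\nu>0$, since otherwise all $u_b$, $\mu_b$ and $z_b$ vanish, and (3) gives $y=0$.

The group frames give $u_b(\ell)\le3\mu+\rho Z$. The label frames, multiplied by $\sigma$, give

$$\sum_bf(g_b^\theta)\big(a_b(\theta)-\nu_b\big)\ge-(\nu-\mu). \tag{6}$$

*Step 3:* We bound the squared line sums. Fix $\theta$, and let $\alpha_\theta=\max_ba_b(\theta)$ be attained at a block with label part $g^0$. The function

$$\phi(g)=\frac{\|g-g^0\|^2}{h}=\frac{\|g\|^2}{h}+\frac2h\sum_jg_j^0(1-g_j)-\kappa$$

takes values in $[0,1]$, where $\kappa=h^{-1}\sum_jg_j^0(2-g_j^0)\in[0,1]$. The non-constant functions in this expansion have non-negative coefficients that sum to at most three. By (6) and $\sum_b(a_b(\theta)-\nu_b)\le\sigma Z_\theta$,

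$$\sum_b\phi(g_b^\theta)\big(a_b(\theta)-\nu_b\big)\ge-3(\nu-\mu)-\sigma Z_\theta.$$

Since $\phi(g^0)=0$, we have $\sum_b\phi(g_b^\theta)a_b(\theta)\le\mu+\sigma Z_\theta-\alpha_\theta$. Since a second moment is at least the variance,

$$\sum_b\nu_b\phi(g_b^\theta)\ge\frac1{h\nu}\sum_{b<b'}\nu_b\nu_{b'}\|g_b^\theta-g_{b'}^\theta\|^2.$$

Combine these three inequalities and sum over $\theta$. The separation of the labels and $\sum_{b<b'}\nu_b\nu_{b'}\ge\psi/4$ give

$$\sum_\theta\alpha_\theta\le\tau\mu+\tfrac72\sigma Z-200\psi/\nu.$$

From $\psi\le2\mu\nu$ and $\nu-\mu\le\rho Z/2$, we get $\mu\psi/\nu\ge\psi-\rho\mu Z$. In direction $\theta$, the numbers $u_b(\ell)$ sum to $\mu+\sigma Z_\theta$, and each is at most $\min(\alpha_\theta,3\mu+\rho Z)$. Therefore

$$\begin{aligned}\sum_{b,\ell}u_b(\ell)^2&\le\mu\sum_\theta\alpha_\theta+\sigma Z(3\mu+\rho Z)\\&\le\tau\mu^2+\left(\tfrac{13}2\sigma+25\right)\mu Z+q\rho^2Z^2-200\psi.\end{aligned} \tag{7}$$

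*Step 4:* We prove (2). Applying (3) in every block gives

$$q\|x\|^2+q\rho^2\|z\|^2=\sum_{b,\ell}u_b(\ell)^2-\sum_b\big(\mu_b^2+2\rho\mu_b\mathbf 1^Tz_b\big).$$

As $\rho\mathbf 1^Tz_b=(\tau/q)(\bar a_b-\mu_b)$, the last sum equals

$$\frac{2\tau}q(\mu\bar a-\psi)-\Big(\frac{2\tau}q-1\Big)\sum_b\mu_b^2\ \ge\ \mu^2-3\psi.$$

Using (7) and $q\ge50$, we obtain

$$\|x\|^2+\rho^2\|z\|^2\le\mu^2+\tfrac32\mu Z+\rho^2Z^2-197\psi/q. \tag{8}$$

Next, the non-negativity of $a_b(\theta)$ and $\mu_b$ gives

$$\sigma^2\sum_bz_b(\theta)^2=\sum_b(a_b(\theta)-\mu_b)^2\le\sigma^2Z_\theta^2+2\sum_{b\ne b'}\mu_ba_{b'}(\theta).$$

Summing over $\theta$ yields $\|z\|^2\le Z^2+2\tau\psi/\sigma^2\le Z^2+192\psi/q$. Add $1-\rho^2$ times this inequality to (8):

$$\|y\|^2\le(\mu+Z)^2-\tfrac12\mu Z-5\psi/q. \tag{9}$$

This proves (2).

*Step 5:* We examine the contact vectors. By (9), they have $\mu Z=\psi=0$.

If $\mu=0$, then $z\ge0$ and $Z=1$. Inequality (8) gives $1\le\rho^2+(1-\rho^2)\|z\|^2$. Hence $\|z\|=1$, and $y$ is a coordinate vector.

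If $Z=0$, then $\mu=\bar a=1$. Since $\psi=0$, all $\mu_b$ and $\bar a_b$ vanish outside a single block, and so does $y$. In that block, $z_b(\theta)=Z_\theta=0$. By (3), exactly one line $\ell_{\theta,c_\theta}$ in each direction has sum one, and the other lines have sum zero.

Now suppose that this vector is a column of an orthogonal $Q$ with $Q^TD\ge0$. The two carry frames for $\theta$ are orthogonal, so their images under $Q^T$ are orthogonal and non-negative. These images have disjoint supports, and hence $x_b(S_\theta)\in\{0,1\}$. Take the inner product of $x_b$ with the identity

$$[j+\theta i]+[i]-[j+(\theta+1)i]=q\,\mathbf 1_{S_\theta}(i,j).$$

It gives $c_{\theta+1}=c_\theta+c_\infty$ in $\mathbb F_q$. All the selected lines therefore pass through the point $(c_\infty,c_0)$. Line sums determine a vector by (3), so $y$ is the coordinate vector of that point. This proves (A4)(ii).

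For strict scattering, add for each point $p$ the indicator of its $J$ copies. These $q^2$ frames force every contact vector with $Z=0$ to be non-negative, and hence a coordinate vector. ∎

## APPENDIX E
### PROOF OF THEOREM 2

*Step 1:* Let $D$ satisfy (A4) with $\beta(D)\le\beta$, and put $t=M-K+1$. Every column has at least $1/\beta$ non-zero entries. Lemma 1 gives $M/\beta\le Kt$, so $t\ge1/\beta>1$. In particular, $M-K\ge t/2$.

Apply Theorem 1 with $\delta=(1-\beta)/4$. Every source is exceptional, so

$$K/2\le\big(8t/(1-\beta)\big)^{11t}.$$

Thus either $t>\log K$, or

$$t\ge\frac{\log(K/2)}{11\log\big(8\log K/(1-\beta)\big)}.$$

Together with $t\ge1/\beta$, this proves the lower bound.

*Step 2:* Proposition 2 applies with $s=\max\{2,1/\beta,(\log_2K)/24\}$. It gives a strictly scattered matrix with $O(1/\beta+\log K)$ spare frames. This proves the upper bound when $K$ is bounded or $1/\beta\ge\log K$. Assume from now on that $K$ is large and $1/\beta<\log K$.

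Suppose that $1-\beta\le1/\log K$. Apply Proposition 1 with $\delta=(1-\beta)/\beta$ and $h=\lceil4\log K/\log(1/\delta)\rceil$. Here $\log(1/\delta)$ is within a constant factor of the denominator in $F$, so there are $O(F)$ spare frames.

*Step 3:* Suppose that $1-\beta>1/\log K$. Put $s=1/\beta+3\log K/\log\log K$, so that $s\le6F$, and choose a prime $q\in[s,2s]$. With $v=q^2+q+1$, write $K=Jv+R$, where $v\le R<2v$. For large $K$,

$$2q\le J\le K\le\big((q+1)/14000\big)^{(q+1)/2},\qquad 3456q\le R\le2^{24q}.$$

Use Proposition 3 with $h=1$ on $Jv$ sources, and Proposition 2 with parameter $q$ on the other $R$. By Lemma 2, their block-diagonal sum satisfies (A4). It has dominance level at most $1/q\le\beta$ and $O(q)=O(F)$ spare frames.

For strict scattering when $\beta\ge(\log K)^{-1/3}$, choose instead a prime $q$ between $(\log K)^{1/3}$ and $2(\log K)^{1/3}$. Take $h=\lceil7\log K/(q\log\log K)\rceil$. The upper limit on $J$ in Proposition 3 is then at least $K^{7/6-o(1)}$. The strict version of that proposition, with the same treatment of the remainder, uses $O(hq+q^2)=O(F)$ spare frames. ∎

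## APPENDIX F
### PROOF OF THEOREM 3

*Step 1:* Steps 1 and 2 of [1, Appendix B] use only that $H$ and $D$ have rank $K$. They show that every feasible solution of (1) has the form $B=H\Xi$, $\Theta=\Xi^{-1}D$, where $\Xi$ is real and invertible with $\mathbf 1^T\Xi=\mathbf 1^T$. The objective equals $\det(\Xi)^2\det(H^HH)$. Taking the rows of $\Xi^{-1}$, it suffices to prove the following property.

(P) If $y_1,\dots,y_K\in\mathcal K$ sum to $\mathbf 1$ and $|\det[y_1,\dots,y_K]|\ge1$, then they are the coordinate vectors.

First let $K=Jv$ with $J\ge v$, and put $k=q+1$. Take $J$ copies of a projective plane of order $q$, with points as sources and lines as local frames. Choose distinct numbers $g_b\in[1/3,2/3]$. For each point $p$, add two frames with weights $g_b$ and $1-g_b$, respectively, on the copy of $p$ in block $b$.

Let $N$ be the $K\times K$ block-diagonal line–point incidence matrix, and let $G_0=NN^T$. Each block of $G_0$ is $qI+\mathbf 1\mathbf 1^T$. So $N$ is invertible, the eigenvalues of $G_0$ are $q$ and $k^2$, and

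$$\operatorname{tr}G_0=Kk,\qquad \operatorname{tr}G_0^2=K(k^2+kq).$$

*Step 2:* Let the $y_i$ be as in (P), and put $\mu_i=\mathbf 1^Ty_i$. The non-zero vector $Ny_i\ge0$ has sum $k\mu_i$, so $\mu_i>0$. The shared frames show that the sum of the $J$ blocks of $y_i$ is non-negative. Hence the entries of $Ny_i$ at the $J$ copies of any line total at most $\mu_i$.

Put $w_i=Ny_i/\mu_i$. Then

$$w_i\in[0,1]^K,\qquad \mathbf 1^Tw_i=k,\qquad \sum_i\mu_iw_i=k\mathbf 1,\qquad \sum_i\mu_i=K.$$

The positive definite matrix $G=\sum_i\mu_iw_iw_i^T$ is entrywise non-negative with row sums $k^2$. Its eigenvalues therefore lie in $(0,k^2]$. Moreover,

$$\det[y_1,\dots,y_K]^2=\Big(\prod_i\mu_i\Big)\frac{\det G}{\det G_0},\qquad \prod_i\mu_i\le1. \tag{10}$$

*Step 3:* Put $\Delta=\sum_i\mu_i(k-\|w_i\|^2)\ge0$, so that $\operatorname{tr}G=\operatorname{tr}G_0-\Delta$. We claim that

$$\operatorname{tr}G^2\ge\operatorname{tr}G_0^2-6k\Delta. \tag{11}$$

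Since $G_{\ell\ell}^2\ge2kG_{\ell\ell}-k^2$, the diagonal entries contribute at least $Kk^2-2k\Delta$.

The off-diagonal entries contribute at least $\sum_i\mu_i^2S_i$, where $S_i=\sum_{\ell\ne\ell'}w_{i\ell}^2w_{i\ell'}^2$. Since $w(k-w)\le q$ on $[0,1]$, we have $S_i\le\sum_\ell w_{i\ell}^2(k-w_{i\ell})\le kq$. We also have

$$S_i\ge\|w_i\|^4-\|w_i\|^2\ge kq-2k(k-\|w_i\|^2).$$

Using $\mu_i^2\ge2\mu_i-1$, we obtain $\sum_i\mu_i^2S_i\ge Kkq-4k\Delta$. This proves (11).

*Step 4:* Let

$$\varphi(\lambda)=\log q+(\lambda-q)/q-\gamma(\lambda-q)^2,$$

with $\gamma$ chosen so that $\varphi(k^2)=\log k^2$. Since $k^2-q=v$, we have $0<\gamma<1/(qv)$. By the Hermite remainder formula, $\log\lambda-\varphi(\lambda)$ is a positive multiple of $(\lambda-q)^2(\lambda-k^2)$.

Thus $\log\lambda\le\varphi(\lambda)$ on $(0,k^2]$, with equality on the spectrum of $G_0$. By (11),

$$\log\frac{\det G}{\det G_0}\le\operatorname{tr}\varphi(G)-\operatorname{tr}\varphi(G_0)\le-\Big(\frac1q-(4q+6)\gamma\Big)\Delta.$$

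The bracket is positive because $v\ge4q+6$ for $q\ge5$. By (10) and the hypothesis of (P), we get $\Delta=0$ and $\mu_i=1$ for all $i$. Hence every $Ny_i$ is a $0/1$ vector.

*Step 5:* Fix $i$. Write $x_b$ for block $b$ of $y_i$, and put $X=\sum_bx_b$. Then $X$ is a probability vector whose line sums are $0$ or $1$. If $X$ were positive at two points, a line through exactly one of them would have sum strictly between $0$ and $1$. So $X=e_p$ for some point $p$.

At any other point, the two shared inequalities sum to zero, so both are tight. Thus $\sum_bg_bx_b$ is a multiple of $e_p$. For each line $\ell$ through $p$, exactly one block $b(\ell)$ has $x_b(\ell)=1$. Summing $\sum_bg_bx_b$ along $\ell$ shows that $g_{b(\ell)}$ does not depend on $\ell$. The labels are distinct, so all these lines lie in one block. As $N$ is invertible, $y_i$ is the coordinate vector of $p$ in that block. This proves (P).

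*Step 6:* For general $K\ge v^2$, take $J=\lceil K/v\rceil$. Delete $Jv-K<v$ sources, chosen in distinct blocks and at distinct points. Full row rank is preserved. So is (P): pad the $y_i$ with zeros and append the coordinate vectors of the deleted sources.

There are now at most $3v$ spare frames. Each local frame keeps at least $q$ equal entries. Each shared frame keeps at least $J-1\ge2q$ entries, all within a factor of two of one another. Hence $\beta(D)\le1/q$. ∎

## REFERENCES

[1] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[2] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

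[4] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[5] N. Gillis, *Nonnegative Matrix Factorization*. SIAM, 2020.

[6] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," *IEEE Signal Process. Mag.*, vol. 36, no. 2, 2019.

[7] I. Bengtsson and Å. Ericsson, "Mutually unbiased bases and the complementarity polytope," *Open Syst. Inf. Dyn.*, vol. 12, 2005.

[8] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, 1964.

[9] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[10] H. J. Ryser, "Maximal determinants in combinatorial investigations," *Canad. J. Math.*, vol. 8, 1956.

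[11] H. Bruhn and D. Rautenbach, "Maximal determinants of combinatorial matrices," *Linear Algebra Appl.*, vol. 553, 2018.

[12] C.-S. Cheng, "Optimality of certain asymmetrical experimental designs," *Ann. Statist.*, vol. 6, no. 6, 1978.
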